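\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Guiding Vector Fields at the Turning Limit:\\
Global Convergence without a Curvature Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using the path parameter as a virtual coordinate removes the singular points of a guiding vector field and makes its convergence global. The robot, however, may still be told to stop or to turn arbitrarily sharply. We show that one virtual coordinate also suffices for a robot with constant speed and a minimum turning radius, even if the path uses up its entire turning capability. For every path in $\R^n$, $n\ge2$, whose curvature is at most the turning bound, we construct a Lipschitz field whose projected integral curves all have unit speed, obey that same bound, and converge to the path. In units of the turning radius, an initial error $d$ is reduced to $\varepsilon$ by time $d+C_n/\varepsilon$. The convergence is exponential unless shifts of the path accumulate on a member of an explicit one-parameter family of curves; in particular, it is exponential for closed paths. For the exceptional planar paths, the rate $1/t$ is optimal among such fields with bounded overshoot. We also derive a control law for a unicycle that respects the turning bound and converges from every initial pose.
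\end{abstract}

\section{Introduction}
A guiding vector field assigns a velocity to each position, in such a way that a robot obeying it approaches a desired path and then travels along it. For closed or self-intersected paths, the conventional fields vanish somewhere. Yao, Garcia de Marina and Cao \cite[Theorem 2]{source} overcame this by adding one virtual coordinate. For each parametrized planar $C^2$ path, they obtained a field on $\R^3$ without singular points whose projected integral curves converge globally. The journal version \cite{tro} treats $\R^n$ and proves exponential convergence.

A fixed-wing aircraft can neither stop nor turn arbitrarily fast, so it cannot fly all of these curves. The analysis of input and curvature constraints was left open in \cite[Remark 5]{source}. Xiao et al.\ \cite{pps} recently pointed out that the physical part of the field always has zeros. Their redesign attains a prescribed speed asymptotically, but does not bound the curvature of the transient.

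Other methods meet some of the requirements. Line-of-sight guidance with a virtual target \cite{breivik} works globally at a prescribed speed, with no turning bound. Saturated controllers \cite{jiang,laghrouche} use for feedback the part of the input range that the reference leaves free. The fields of \cite{qiao,ftc} have bounded curvature, but are built for a circle and are singular at its center; in \cite{ftc} the bound is more than twice the curvature of the circle. Switching laws for Dubins vehicles \cite{balluchi,xue} rely on the projection of the robot onto the path and on further restrictions on the path. We know of no global result for general paths that reach the turning bound. The difficulty is that, on such a path, one cannot turn any harder in order to correct an error.

\textbf{Our contributions}: We normalize the speed and the minimum turning radius to one, and consider any path in $\R^n$, $n\ge2$, of curvature at most one.
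\begin{enumerate}
\item There is a globally convergent Lipschitz field with one virtual coordinate whose projected integral curves have unit speed and curvature at most one (Theorem \ref{thm:main}). The assumption on the path is necessary. Large errors are removed at the full speed of the robot, up to an additive constant, and small errors decay at least like $1/t$. The constant depends only on $n$.
\item The decay is exponential for a class of paths that we call flexible, which contains all bounded paths. In the plane, flexibility is necessary for a uniform exponential estimate. In every dimension, it characterizes the paths that the robot can track uniformly exponentially from all nearby poses (Theorem \ref{thm:sharp}).
\item In the plane, a unit-speed unicycle with turning rate at most one can follow the path from every initial pose (Theorem \ref{thm:uni}).
\end{enumerate}

Several of our tools have precedents. Lengthening a curve without increasing its curvature is a continuous form of the grafting in \cite{saldanha}. The exceptional curves are the abnormal extremals of the Markov--Dubins problem, whose extremals in space were studied by Sussmann \cite{sussmann}. Using the second variation on the kernel of the first is standard in geometric control \cite{agrachev}. Stabilization by repeated open-loop maneuvers appears in \cite{bennani}, and by quadratic terms in \cite{coron}. The main new ingredient is an explicit second-order maneuver that works uniformly for all paths and all directions (Lemma \ref{lem:man}).

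Section \ref{sec:mot} explains why a new field is needed, and Section \ref{sec:prob} states the problem. The field and the control law are constructed in Section \ref{sec:main}. Section \ref{sec:ex} gives examples, Section \ref{sec:disc} discusses the optimal rates, and Section \ref{sec:con} lists what remains open.

\section{Motivation}\label{sec:mot}
For a path $f:\R\to\R^2$, a position $x$ and a virtual coordinate $w$, let $e=x-f(w)$. The field of \cite[Theorem 2]{source} is
\begin{equation}\label{eq:old}
\dot x=f'(w)-Ke,\qquad \dot w=1+f'(w)\cdot Ke,
\end{equation}
where $K$ is a positive diagonal matrix. Its physical part vanishes where $e=K^{-1}f'(w)$, as noted in \cite{pps}. Thus the hypothesis of the unicycle result \cite[Theorem 3]{source}, that this part is nonzero on $\R^3$, cannot hold everywhere. Near these zeros every turning bound is violated.

\begin{prop}[Unbounded Curvature]
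For every nonconstant periodic $f\in C^2$ and every $K$, the projected integral curves of \eqref{eq:old} attain arbitrarily large curvature.
\end{prop}
\begin{proof}
A nonzero periodic $f'$ cannot solve $f''=-Kf'$, so $A=(1+|f'|^2)(f''+Kf')$ is nonzero at some $w$. Keep this $w$, and choose $x$ so that $\dot x$ has length $r$ and is orthogonal to $A$. As $r\to0$ we have $\ddot x\to A$, and the curvature is $(|A|+o(1))/r^2$.
\end{proof}

One way to respect the turning bound is to use only the headings of the path and to slow down $w$. For a unit-speed path this means $\dot x=f'(w)$ with $0<\dot w\le1$, and it moves $e$ by nonnegative multiples of $f'(w)$. It does not help a robot that is ahead in a direction $\nu$ with $\nu\cdot f'\ge0$ everywhere. We shall need deformations that work in every direction.

\section{Problem Formulation}\label{sec:prob}
Let $n\ge2$. We write $\hat y=y/|y|$ and $r_+=\max\{r,0\}$. Derivatives of Lipschitz functions are understood almost everywhere. A curve is \emph{feasible} if its velocity is a unit vector and is $1$-Lipschitz.

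\begin{assump}\label{as:path}
The desired path is a feasible curve $f:\R\to\R^n$. Its tangent is denoted by $T=f'$.
\end{assump}

Self-intersections and jumps of the curvature are allowed. After scaling, every regular closed $C^2$ path qualifies, with the turning radius equal to its own smallest radius of curvature. For a field $\chi=(u,v)$ on $\R^n\times\R$ we consider
\[
\dot x=u(x,w),\qquad \dot w=v(x,w),\qquad e=x-f(w).
\]
We call $\chi$ \emph{admissible} if
\begin{itemize}
\item[(A1)] $\chi$ is bounded and globally Lipschitz, with $|u|=1$ and $v>0$ everywhere;
\item[(A2)] $\chi(f(w),w)=(T(w),1)$ for all $w$;
\item[(A3)] the physical part $x(t)$ of every integral curve is feasible.
\end{itemize}

\begin{problem}\label{prob}
Find an admissible field such that $e(t)\to0$ along every integral curve.
\end{problem}

By (A1), neither the field nor its physical part has a singular point. By (A2), $t\mapsto(f(t),t)$ is an integral curve, so (A3) makes Assumption \ref{as:path} necessary.

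The attainable rate depends on the shape of the path. A feasible curve on $\R$ is \emph{abnormal} if, for some unit vector $\nu$,
\begin{equation}\label{eq:abn}
z:=\nu\cdot T\ge0,\qquad (zT')'=\nu-2zT
\end{equation}
in the sense of distributions. A \emph{limit} of $f$ is a $C^1_{\rm loc}$ limit of curves $f(s_k+\cdot)-f(s_k)$, where $(s_k)$ is any real sequence. We call $f$ \emph{flexible} if none of its limits is abnormal.

\begin{lemma}[Abnormal Curves]\label{lem:abn}
Up to isometries and shifts of the parameter, the abnormal curves are the following, where $z=\sqrt{(1+b\cos2s)/2}$ and $0\le b\le1$. For $b=1$,
\[
T=(|\cos s|,\ \sin s,\ 0,\dots,0).
\]
For $b<1$, which requires $n\ge3$,
\[
T=\big(z,\ \sqrt{1-z^2}\cos\varphi,\ \sqrt{1-z^2}\sin\varphi,\ 0,\dots,0\big),
\qquad \varphi'=\frac{\sqrt{1-b^2}}{2z(1-z^2)}.
\]
On each of them $|T'|=1$, and the continuous representative $q$ of $zT'$ satisfies
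\begin{equation}\label{eq:q}
q\cdot T=0,\qquad q\cdot T'=|q|=z,\qquad |q'|=1.
\end{equation}
\end{lemma}
\begin{proof}
The $\nu$-component of \eqref{eq:abn} is $(z^2)''=2-4z^2$, which gives the formula for $z$ after a shift. Differentiating $q\cdot T=0$ gives $z|T'|^2=z$. Hence $|T'|=1$, and \eqref{eq:q} follows because $|\nu-2zT|=1$. Where $z>0$ we have $T'=q/z$, so $T$ is smooth there.

If $b=1$, then $z^2+z'^2=1$. Since $T,T'$ are orthonormal, this forces $\nu=zT+z'T'$, and \eqref{eq:abn} becomes $T''=-T$ between consecutive zeros of $z$. On such an interval $T=\nu|\cos s|+\nu^\perp\sin s$ with a unit vector $\nu^\perp\perp\nu$. By continuity, $\nu^\perp$ is the same on all intervals.

If $b<1$, then $0<z<1$. The vector $y=T-z\nu$ solves $(zy')'=-2zy$, and so stays in the span of $y(0),y'(0)$. In polar coordinates, $|T'|=1$ reads $(1-z^2)^2\varphi'^2=1-z^2-z'^2$, and the right side equals $(1-b^2)/(4z^2)$.

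Conversely, for $b=1$ one checks \eqref{eq:abn} with $q=(-\sin s\cos s,|\cos s|\cos s,0,\dots,0)$. For $b<1$, the computations above verify its components along $\nu$ and $T$. The remaining angular component holds because $z(1-z^2)\varphi'$ is constant.
\end{proof}

The curve with $b=1$ consists of unit semicircles turning alternately left and right; we call it the \emph{serpentine}. The curve with $b=0$ is the helix of curvature one that climbs at $45^\circ$.

\section{Path Following at the Turning Limit}\label{sec:main}
We first deform pieces of the path without violating the turning bound. We then assemble these deformations into a field, and finally steer a unicycle with it. Throughout this section, $m=2$ for a general path, and $m=1$ is also allowed if the path is flexible. Constants depend only on $n$ when $m=2$, and may depend on $f$ when $m=1$.

\subsection{Feasible Maneuvers}
Let $I=[s_0,s_0+\ell]$. Let $a:I\to\R^n$ be Lipschitz and zero at both ends, with $|a|,|a'|\le1/2$. Let $\sigma\ge0$ be bounded and measurable. The \emph{maneuver} $(a,\sigma)$ is the curve that starts at $f(s_0)$ and has velocity
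\begin{equation}\label{eq:V}
V=g\,\frac{T+a}{|T+a|^2},\qquad g=1+a'\cdot T'+\tfrac12|a'|^2+\sigma\ \ge\ \tfrac12 .
\end{equation}
Its unit tangent $U=(T+a)/|T+a|$ equals $T$ at both ends, and
\[
|U'|\le\frac{|T'+a'|}{|T+a|}\le\frac{1+|T'+a'|^2}{2|T+a|}\le\frac{g}{|T+a|}=|V|.
\]
Therefore \emph{every maneuver is feasible} when parametrized by arc length. It ends at $f(s_0+\ell)+D$, where $D=\int_I(V-T)\,ds$. The part of $D$ that is linear in $(a,\sigma)$ is
\begin{equation}\label{eq:D1}
D_1(a,\sigma)=\int_I\big[(a'\cdot T'+\sigma)T+a-2(a\cdot T)T\big]\,ds .
\end{equation}

\begin{lemma}[Displacement in Any Direction]\label{lem:man}
There are $\ell,c,K,\eta_0>0$ with the following property. For every interval $I$ of length $\ell$ and every unit vector $\nu$, there are maneuvers
\[
(\eta a_1+\eta^2a_2,\ \eta\sigma_1+\eta^2\sigma_2),\qquad 0\le\eta\le\eta_0,
\]
with $|a_i|,|a_i'|\le K$ and $0\le\sigma_i\le K$, whose displacements satisfy
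\begin{equation}\label{eq:D}
|D(\eta)|\le K\eta^m,\qquad \nu\cdot D(\eta)\le-c\,\eta^m .
\end{equation}
\end{lemma}
\begin{proof}
The velocity \eqref{eq:V} is a smooth function of $(a,a',\sigma)$ and of the bounded quantities $T,T'$. Hence all Taylor coefficients and remainders below are bounded uniformly in $f$, $I$ and $\nu$, once $\ell$ is fixed. Put $z=\nu\cdot T$. Since $T'\perp T$ and $|T'|\le1$, we have $z^2+z'^2\le1$.

\emph{Case $m=2$.} Let $\ell=40\pi(n+1)$ and
\[
\phi(s)=\sum_{j=1}^{n+1}b_j\sin\frac{j\pi(s-s_0)}{\ell},\qquad \sum_j b_j^2=1 .
\]
In $L^2(I)$ we have $\|\phi\|^2=\ell/2$ and $\|\phi'\|\le\|\phi\|/40$. The condition $D_1(\phi\nu,0)=0$ consists of $n$ homogeneous linear equations for the $b_j$, and we choose the $b_j$ to satisfy it. Take
\[
a=\alpha\nu,\qquad \alpha=\eta\phi+\eta^2\phi^2\big(\tfrac43z-\tfrac19\big),\qquad
\sigma=2\eta^2\phi^2\mathbf 1_{\{z<0\}} .
\]
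Then $D(\eta)=\eta^2D_2+O(\eta^3)$ with $D_2$ bounded. To find $\nu\cdot D_2$, write
\[
\nu\cdot V=\big(1+\alpha'z'+\tfrac12\alpha'^2+\sigma\big)\frac{z+\alpha}{1+2\alpha z+\alpha^2}.
\]
The fraction equals $z+(1-2z^2)\alpha+(4z^3-3z)\alpha^2+O(\alpha^3)$. The coefficient of $\eta^2$ in $\nu\cdot V$ is therefore
\[
B\phi^2+\big(1-\tfrac29z+\tfrac23z^2\big)z'\phi\phi'+\tfrac12z\phi'^2,
\]
where
\[
B=\tfrac43z(z^2+z'^2)-\tfrac53z+\tfrac29z^2-\tfrac19+2z\mathbf 1_{\{z<0\}} .
\]
The first term of $B$ is at most $\frac43z$ if $z\ge0$, and at most $0$ if $z<0$. In both cases
\[
B\le-\tfrac13|z|+\tfrac29z^2-\tfrac19\le-\tfrac19 .
\]
The factor multiplying $\phi\phi'$ has absolute value at most $2$. Consequently
\[
\nu\cdot D_2\le\Big(-\frac19+\frac1{20}+\frac1{3200}\Big)\|\phi\|^2\le-\frac{\ell}{36},
\]
which gives \eqref{eq:D} for small $\eta_0$.

\emph{Case $m=1$.} It suffices to find $k\in\mathbb N$ such that, for each interval of length $2k$ and each $\nu$, some pair $(a_1,\sigma_1)$ satisfies $\nu\cdot D_1(a_1,\sigma_1)\le-1/k$. Here $a_1$ vanishes at the ends, $|a_1|,|a_1'|\le1$ and $0\le\sigma_1\le1$. We then take $a_2=0$ and $\sigma_2=0$.

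Suppose that each $k$ fails, for an interval $[s_k-k,s_k+k]$ and a vector $\nu_k$. Along a subsequence, $\nu_k\to\nu$, the functions $T(s_k+\cdot)$ converge locally uniformly to some $T_*$, and their derivatives converge weak-$*$. Let $z=\nu\cdot T_*$. Passing to the limit in \eqref{eq:D1} and scaling, we obtain
\[
\int_\R\big[z(a'\cdot T_*'+\sigma)+a\cdot(\nu-2zT_*)\big]\,ds\ge0
\]
for all smooth compactly supported $a$ and $\sigma\ge0$. The choice $a=0$ gives $z\ge0$. The choices $\sigma=0$ and $\pm a$ give the equation in \eqref{eq:abn}. So $f$ has an abnormal limit, contrary to flexibility.
\end{proof}

\subsection{Construction of the Guiding Vector Field}
We divide the $w$-axis into intervals. A \emph{window field} on a compact interval $I$ is a field on $\R^n\times I$ that satisfies (A1)--(A3) there, equals $(T(w),1)$ for all $x$ when $w\in\partial I$, and whose component $u$ is $\frac19$-Lipschitz in $x$. Window fields with a common bound and a common Lipschitz constant glue to an admissible field. We use two kinds.

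\begin{lemma}[Correction Window]\label{lem:cor}
There are $\ell_1,c_1>0$ such that every interval of length $\ell_1$ carries a window field, with a uniform Lipschitz constant and $\frac12\le v\le2$, for which:
\begin{itemize}
\item[(i)] $|e(t')|\le3|e(t)|$ for $t\le t'$ along every integral curve in the window;
\item[(ii)] a curve that enters with $|e|=r$ leaves with $|e|\le r-c_1\min\{1,r\}^m$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: a common parameter for the maneuvers.} Fix $I=[s_0,s_0+\ell]$ and $\nu$, and take the maneuvers of Lemma \ref{lem:man}. Their speeds $|V|$ equal one at $\eta=0$ and are Lipschitz in $\eta$, uniformly in $s$. After decreasing $\eta_0$, they lie in $[\frac12,2]$. Hence the total length $L_\eta$ is Lipschitz in $\eta$, with $L_0=\ell$. Moreover, $s$ is a jointly Lipschitz function of $\eta$ and the arc length. So is the unit tangent $\gamma_\eta'$ of the arc length parametrization $\gamma_\eta$. Define
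\[
F(\eta,w)=\gamma_\eta\big(\ell y+(L_\eta-\ell)(3y^2-2y^3)\big),\qquad y=(w-s_0)/\ell .
\]
Then $F$ and $\partial_wF$ are uniformly Lipschitz in $(\eta,w)$, and $\frac12\le|\partial_wF|\le2$ if $\eta_0$ is small. We have $F(0,\cdot)=f$ and $\partial_wF=T$ on $\partial I$. The difference $F-f$ is $0$ at the left end and $D(\eta)$ at the right end.

\emph{Step 2: the field.} Put $\delta=c/(2K)\le\frac12$. For a small constant $\epsilon\le\min\{1,\eta_0\}$, let
\[
\eta(\xi)=\epsilon\min\big\{1,\ \big(\nu\cdot\xi-(1-\tfrac12\delta^2)|\xi|\big)_+\big\},\qquad \xi\in\R^n .
\]
This function is $2\epsilon$-Lipschitz and at most $\epsilon|\xi|$. It is positive only if $|\hat\xi-\nu|<\delta$. For small $\epsilon$, the map $\xi\mapsto F(\eta(\xi),w)$ is $\frac12$-Lipschitz. By the contraction principle,
\begin{equation}\label{eq:label}
x=\xi+F(\eta(\xi),w)
\end{equation}
has a unique solution $\xi(x,w)$. It is $2$-Lipschitz in $x$ and $4$-Lipschitz in $w$, and
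\begin{equation}\label{eq:exi}
|e-\xi|\le|\xi|/2 .
\end{equation}
Set $\chi=(\partial_wF,1)/|\partial_wF|$, evaluated at $(\eta(\xi(x,w)),w)$. This field satisfies (A1), (A2) and the boundary condition. The Lipschitz constant of $u$ in $x$ is $O(\epsilon)$, hence at most $\frac19$ for small $\epsilon$. The integral curves are the curves \eqref{eq:label} with $\xi$ constant. They are translates of maneuvers, so (A3) holds.

A curve that enters with error $\xi$ leaves with error $\xi+D$, where $D=D(\eta)$ and $\eta=\eta(\xi)$. If $\eta>0$, then \eqref{eq:D} gives $\hat\xi\cdot D\le(-c+\delta K)\eta^m=-\frac c2\eta^m$ and $|D|^2\le K^2\epsilon|\xi|\eta^m$. We require $K^2\epsilon\le c/2$. Then $|\xi+D|^2\le|\xi|^2-\frac c2|\xi|\eta^m$, and so
\begin{equation}\label{eq:step}
|\xi+D|\le|\xi|-\tfrac c4\eta^m .
\end{equation}

\emph{Step 3: all directions.} Choose unit vectors $\nu_1,\dots,\nu_N$ such that every unit vector is within $\delta/4$ of one of them. Use the field of Step 2 with these directions on $N$ consecutive intervals, so that $\ell_1=N\ell$. Property (i) follows from \eqref{eq:exi} and \eqref{eq:step}.

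For (ii), let $\xi_j$ and $\eta_j$ be the entry error and the amplitude on the $j$th interval. Let $r=|\xi_1|>0$, and let $\Delta$ be the total decrease of $|e|$. By \eqref{eq:step} and \eqref{eq:D},
\[
\Delta\ge\frac c4\sum_i\eta_i^m,\qquad |\xi_j-\xi_1|\le K\sum_i\eta_i^m\le\frac{2\Delta}{\delta}.
\]
If $\Delta\ge\delta^2r/16$, we are done. Otherwise $|\xi_j-\xi_1|\le\delta r/8$ for all $j$, so $|\xi_j|\ge r/2$ and $|\hat\xi_j-\hat\xi_1|\le\delta/4$. For some $j$ we then have $|\hat\xi_j-\nu_j|\le\delta/2$. This gives $\eta_j\ge\epsilon\min\{1,3\delta^2r/16\}$, and (ii) follows from $\Delta\ge\frac c4\eta_j^m$.
\end{proof}

Correction windows reduce a large error only slowly. The second kind of window points a distant robot straight at $f(w)$, and almost stops $w$ until the robot is close. A continuous unit field cannot point inward on a whole sphere at a single value of $w$. We therefore serve two overlapping hemispheres at two different values.

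\begin{lemma}[Approach Window]\label{lem:app}
There is an absolute constant $R\ge3$ such that every interval of length $\frac14$ carries a window field, with an absolute Lipschitz constant and $v\le1$, for which:
\begin{itemize}
\item[(i)] $\chi=(T(w),1)$ wherever $|e|\le R$;
\item[(ii)] $|e(t')|\le|e(t)|-(t'-t)+R$ for $t\le t'$ along every integral curve in the window;
\item[(iii)] a curve that crosses the whole window leaves it with $|e|\le6R$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $I=[s_0,s_0+\frac14]$, $T_0=T(s_0)$, $w_+=s_0+\frac1{12}$ and $w_-=s_0+\frac16$. In $\R^n\times I$, with coordinates $(y,w)$, define
\begin{align*}
G&=\{|y|\ge2,\ \dist(w,\partial I)\ge\tfrac1{60}\},\\
\Sigma_j^\pm&=\{|y|\ge j,\ |w-w_\pm|\le\tfrac1{20j},\ \pm T_0\cdot\hat y\le\tfrac1j\},
\qquad \Sigma_j=\Sigma_j^+\cup\Sigma_j^-,
\end{align*}
for $j=3,4,5$. Choose functions $\zeta_1,\dots,\zeta_4$ with values in $[0,1]$ as follows:
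\begin{center}
\begin{tabular}{c|c|c}
 & equal to $1$ on & equal to $0$ on\\ \hline
$\zeta_1$ & $G$ & $\{|y|\le1\}\cup\{w\in\partial I\}$\\
$\zeta_2$ & $\Sigma_3^-$ & $\Sigma_3^+$ and the complement of $G$\\
$\zeta_3$ & $\Sigma_4$ & the complement of $\Sigma_3$\\
$\zeta_4$ & $\Sigma_5$ & the complement of $\Sigma_4$
\end{tabular}
\end{center}
In each row the distance between the two sets is at least a positive absolute constant. So the $\zeta_i$ can be given absolute Lipschitz constants.

Let $Q(\vartheta)$ be the rotation by $\vartheta$ in a fixed plane containing $T_0$, and put
\[
S=Q(\pi\zeta_2)T(w),\qquad W=(1-\zeta_3)S-\zeta_3\hat y .
\]
On $\Sigma_3^\pm$ we have $|S\mp T_0|\le\frac14$, and hence $S\cdot\hat y\le\frac34$. It follows that $|W|^2\ge1-\frac72\zeta_3(1-\zeta_3)\ge\frac18$ everywhere. Thus $\hat W$ has an absolute Lipschitz constant $L\ge1$. It equals $T(w)$ outside $G$ and $-\hat y$ on $\Sigma_4$. Let $R=11L$, and set, at $y=e/R$,
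\[
u=\hat W,\qquad
v=\Big(1-\zeta_1+\frac{\zeta_1}{2L}\Big)\Big(1-\zeta_4+\frac{\zeta_4}{1+|e|^2}\Big).
\]
Properties (A1), (A2), (i) and the boundary condition are immediate, and $u$ is $\frac1{11}$-Lipschitz in $x$. Along an integral curve, $|\dot u|\le v\le1$ outside $G$. In $G$ we have $|\dot u|\le L\big(\frac2R+\frac1{2L}\big)<1$. This proves (A3).

The case $e\equiv0$ is trivial, and otherwise $e$ never vanishes. Write $\dot e=-\hat e+\rho$. Then $|\rho|\le v$ in $\Sigma_4$ and $|\rho|\le2+v$ elsewhere. Outside $\Sigma_4$ we have $v\ge1/(2L)$, so the curve spends at most time $L/2$ there. Hence
\[
\int|\rho|\,dt\le L+\tfrac14\le2L,
\]
which proves (ii). In particular, every curve leaves the window in finite time.

By (ii), property (iii) holds if $|e|<5R$ at some moment. Suppose instead that $|e|\ge5R$ during the whole crossing. Then the total variation of $\hat e$ is at most $2L/(5R)<\frac15$. Choose the sign for which $\pm T_0\cdot\hat e\le0$ at entry. The curve lies in $\Sigma_5^\pm$ as long as $|w-w_\pm|\le\frac1{100}$. During that period $\frac{d}{dt}|e|\le-\frac12$, and so
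\[
\dot w\le\frac1{2|e|^2}\le\frac{d}{dt}\frac1{|e|}.
\]
Integration gives $\frac1{50}\le\frac1{5R}\le\frac1{55}$, a contradiction.
\end{proof}

Combining the two kinds of windows solves Problem \ref{prob}.

\begin{theorem}[Global Convergence without a Margin]\label{thm:main}
Under Assumption \ref{as:path}, there is an admissible field such that every integral curve satisfies $w(t)\to\infty$ and, with $d=|e(0)|$,
\begin{equation}\label{eq:main}
|e(t)|\le(d-t)_++C\,\beta\big(\min\{d,1\},(t-d)_+\big)\qquad\text{for all }t\ge0 .
\end{equation}
Here $\beta(r,t)=r/(1+rt)$, and $C$ depends only on $n$. If $f$ is flexible, the field can be chosen so that \eqref{eq:main} holds with $\beta(r,t)=r\exp(-\lambda t)$, where $C,\lambda>0$ depend on $f$. In both cases $u$ is $\frac19$-Lipschitz in $x$.
\end{theorem}
\begin{proof}
Tile the $w$-axis by blocks, each consisting of one approach window followed by $\lceil6R/c_1\rceil$ correction windows. The glued field is admissible. Each window is crossed in finite time, so $w\to\infty$.

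Suppose first that $d\le1$. At the first window boundary that the curve meets, $|e|\le3d\le R$. By induction, $|e|$ is nonincreasing from one boundary to the next, and the approach windows act as $(T(w),1)$. In particular $v\ge\frac12$ throughout. Let $r_0\le3d$ be the error at the first boundary, and $r_k$ the error after $k$ further correction windows. Lemma \ref{lem:cor}(ii) gives
\[
r_{k+1}\le r_k-c_1(r_k/3)^m .
\]
For $m=1$ the decay is geometric. For $m=2$ and $d>0$ we get $1/r_{k+1}\ge1/r_k+c_1/9$. The time between the ends of successive correction windows is bounded. Together with Lemma \ref{lem:cor}(i), this yields
\begin{equation}\label{eq:small}
|e(t)|\le C\beta(d,t)\qquad(d\le1),
\end{equation}
which implies \eqref{eq:main}.

Now let $d>1$, and let $t_1$ be the first time at which the curve has crossed a complete block. Lemmas \ref{lem:app}(iii) and \ref{lem:cor}(ii) give $|e(t_1)|\le1$. Before $t_1$ the curve meets at most two approach windows. It spends a bounded time in correction windows, where $|\dot e|\le3$. By Lemma \ref{lem:app}(ii), there is a constant $C_1$ such that
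\[
|e(t)|\le d-t+C_1\qquad(0\le t\le t_1).
\]
In particular $t_1\le d+C_1$. This proves \eqref{eq:main} for $t\le t_1$, because $\beta(1,(t-d)_+)\ge\beta(1,C_1)$ there. For $t\ge t_1$, apply \eqref{eq:small} from time $t_1$. Since $t-t_1\ge(t-d)_+-C_1$, the value $\beta(1,t-t_1)$ is at most a constant multiple of $\beta(1,(t-d)_+)$.
\end{proof}

\begin{remark}[Arrival Time]
By \eqref{eq:main}, $|e|\le\varepsilon$ from time $d+C/\varepsilon$ on. For flexible paths and $\varepsilon\le1$, time $d+\lambda^{-1}\log(C/\varepsilon)$ suffices. No unit-speed robot comes within $\varepsilon$ of the path before time $\dist(x(0),f(\R))-\varepsilon$. This distance equals $d$ if $f(w(0))$ is a nearest point of the path. For a bounded path and any $w(0)$, it differs from $d$ by at most the diameter. In these two cases and for fixed $\varepsilon$, the arrival time is optimal up to an additive constant that does not depend on the starting point.
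\end{remark}

\subsection{A Bounded Control Law for a Unicycle Robot}
Let $n=2$, and consider
\[
\dot x=h:=(\cos\theta,\sin\theta),\qquad \dot\theta=\omega .
\]
Since $\R^3$ is simply connected, the field of Theorem \ref{thm:main} has $u=(\cos\theta_d,\sin\theta_d)$ for a Lipschitz function $\theta_d(x,w)$. Let $\psi=\theta-\theta_d$, with the branch chosen initially so that $|\psi(0)|\le\pi$. As in \cite{source}, we feed forward the derivative of $\theta_d$ along the motion. The path may leave no turning capability for the alignment, so we free some by slowing down $w$:
\begin{equation}\label{eq:law}
\dot w=\Big(1-\frac{|\psi|}{\pi}\Big)v(x,w),\qquad \omega=\dot\theta_d-\frac{\psi}{2\pi}.
\end{equation}

\begin{theorem}\label{thm:uni}
Let $n=2$ and let Assumption \ref{as:path} hold. For every initial pose and every $w(0)$, the closed loop \eqref{eq:law} has a unique solution on $[0,\infty)$. It satisfies $|\omega|\le1$ almost everywhere, and $e$, $h-T(w)$ and $\dot w-1$ tend to zero. If $f$ is flexible and the exponential field is used, they do so exponentially.
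\end{theorem}
\begin{proof}
In the variables $(x,w,\psi)$ the closed loop is a bounded Lipschitz system on $|\psi|\le\pi$, with $\dot\psi=-\psi/(2\pi)$. This gives existence and uniqueness. Put $p=(x,w)$ and $\mu=|\psi|/\pi\le1$. Then
\[
\dot p=(1-\mu)\chi(p)+\big(h-(1-\mu)u,\ 0\big),\qquad |h-(1-\mu)u|\le(\pi+1)\mu .
\]
By (A3), $|\theta_d(p+s\chi(p))-\theta_d(p)|\le s+o(s)$ as $s\downarrow0$. Also, $\theta_d$ is $\frac19$-Lipschitz in $x$. Therefore
\[
|\omega|\le(1-\mu)+\frac{\pi+1}{9}\mu+\frac\mu2\le1 .
\]

Fix $\varepsilon>0$. By \eqref{eq:main}, there is $\tau$ such that every integral curve of $\chi$ satisfies $|e(\tau)|\le\max\{|e(0)|-2,\varepsilon/2\}$; to see this, treat $d\le\tau/2$ and $d>\tau/2$ separately. We have $|\dot p-\chi(p)|=O(\exp(-t/2\pi))$. By Gronwall's inequality, on $[t,t+\tau]$ the solution stays within $O(\exp(-t/2\pi))$ of the integral curve through $p(t)$. Thus, for all large $t$,
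\[
|e(t+\tau)|\le\max\{|e(t)|-1,\ \varepsilon\}.
\]
Iteration gives $\limsup|e|\le\varepsilon$, so $e\to0$. In the exponential case, \eqref{eq:small} and the same comparison give $|e(t+\tau)|\le\frac12|e(t)|+O(\exp(-t/2\pi))$ for a suitable $\tau$ and all large $t$. Hence the decay is exponential. Finally, $|h-T(w)|+|\dot w-1|=O(|e|+|\psi|)$ by (A1) and (A2).
\end{proof}

\section{Examples}\label{sec:ex}
Lemma \ref{lem:abn} shows that the following feasible paths are flexible, so that the exponential statements apply to them.
\begin{enumerate}
\item \emph{All bounded paths}, including closed paths and the circle of minimum turning radius. Their limits are bounded, whereas $\nu\cdot f(s)\to\infty$ on an abnormal curve.
\item \emph{All paths with $\operatorname{ess\,sup}|T'|<1$.} Their limits obey the same bound, whereas abnormal curves have $|T'|=1$.
\item \emph{All planar paths with uniformly continuous $T'$.} Their limits are $C^2$, and the serpentine is not.
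\item \emph{All circular helices of curvature one in $\R^3$, except those that climb at $45^\circ$.} The limits of a helix are congruent to it. On a helix $z=A_0+A_1\cos(\Omega s+\varphi_0)$, and $z\ge0$ requires $A_0\ge|A_1|$. If $A_1\ne0$, then $z^2$ contains two nonzero frequencies, contrary to Lemma \ref{lem:abn}. So an abnormal helix has $b=0$.
\end{enumerate}

\section{Discussion: Exponential or Algebraic Convergence?}\label{sec:disc}
One may ask whether the slower rate, the flexibility condition and the lack of smoothness come from our construction or from the problem. The next theorem addresses the three points in turn. Its proof is in the Appendix.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let Assumption \ref{as:path} hold.
\begin{itemize}
\item[(a)] Suppose that a limit of $f$ is a serpentine. Let $\chi$ be any admissible field with bounded overshoot, meaning that for some $K$ we have $|e(t)|\le K|e(0)|$ whenever $t\ge0$ and $|e(0)|\le1$. Then there is $c>0$ such that, for each $r\in(0,1]$, some integral curve satisfies
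\[
|e(0)|=r,\qquad |e(t)|\ge cr\quad\text{for }0\le t\le c/r .
\]
In particular, for $n=2$, an admissible field with the exponential form of \eqref{eq:main} exists if and only if $f$ is flexible.
\item[(b)] For any $n\ge2$, the path is flexible if and only if there are $C,\lambda>0$ with the following property. Whenever $|h_0|=1$ and $r:=|x_0-f(s_0)|+|h_0-T(s_0)|\le\frac13$, there are a feasible curve with $(x(0),\dot x(0))=(x_0,h_0)$ and a shift $\tau$ with $|\tau|\le Cr$ such that
\[
|x(t)-f(s_0+\tau+t)|+|\dot x(t)-T(s_0+\tau+t)|\le Cr\exp(-\lambda t)\qquad(t\ge0).
\]
\item[(c)] For the unit circle in $\R^2$, no admissible field of class $C^1$ satisfies the exponential form of \eqref{eq:main}.
\end{itemize}
\end{theorem}

Part (a) matches the bound $r/(1+rt)$ of Theorem \ref{thm:main}. In the plane, the best worst-case rate of an admissible field with bounded overshoot is thus either exponential or of order $1/t$, with nothing in between. Part (b) concerns all feasible motions, so its negative half applies to every controller. Among the helices of curvature one, it singles out those that climb at $45^\circ$.

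\section{Conclusion and Future Work}\label{sec:con}
Every path that a constant-speed robot with a minimum turning radius can traverse has a globally convergent guiding field, with one virtual coordinate, all of whose integral curves the robot can also traverse.

Some questions remain. Our field is Lipschitz rather than $C^1$, its evaluation requires solving the contraction equation \eqref{eq:label}, and its constants are large and have not been optimized. It has not been tested on hardware. For $n\ge3$ we have not shown that flexibility is necessary for an exponentially convergent \emph{field}. A field selects its own initial headings, so Theorem \ref{thm:sharp}(b) does not decide this.

\appendices
\section{Proof of Theorem \ref{thm:sharp}}
Consider first an abnormal curve $f_*$, with $T,\nu,z,q$ as in Lemma \ref{lem:abn}. Let $x(t)$ be feasible with $h=\dot x$, let $w(t)$ be of class $C^1$, and put
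\[
H=\nu\cdot\big(x-f_*(w)\big)-q(w)\cdot\big(h-T(w)\big).
\]
Since $q\cdot T=0$, $q'=\nu-2zT$ and $q\cdot\dot h\le|q|=z$, we have
\begin{align}
\dot H&\ge\nu\cdot h-z\dot w-\dot w\,(\nu-2zT)\cdot h-z\notag\\
&=(1-\dot w)\,\nu\cdot(h-T)-z\dot w\,|h-T|^2 .\label{eq:H}
\end{align}
Thus $H$ can decrease only at second order in the deviation from the path.

\begin{proof}[Proof of (a)]
Choose $s_k$ so that $f(s_k+\cdot)-f(s_k)$ converges to a serpentine $f_*$ with $z(0)=0$, and hence $q(0)=0$. Fix $r$. Take the integral curves that start at $(f(s_k)+r\nu,s_k)$, and subtract $(f(s_k),s_k)$ from them. By (A1), a subsequence converges in $C^1_{\rm loc}$ to a pair $(x,w)$ with $x$ feasible. Let $e=x-f_*(w)$, and let $L$ be the Lipschitz constant of $\chi$. By (A2) and the overshoot bound,
\[
\max\{|h-T(w)|,\ |\dot w-1|\}\le L|e|\le LKr .
\]
Hence $H(0)=r$ and $H\le(1+L)|e|$. By \eqref{eq:H}, $\dot H\ge-C_2r^2$ with $C_2$ independent of $r$. It follows that $|e|\ge r/(2+2L)$ on $[0,1/(2C_2r)]$. For large $k$, the original curves satisfy half of this bound on the same interval.

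The exponential form of \eqref{eq:main} implies bounded overshoot, and it contradicts this lower bound for small $r$. The serpentine is the only abnormal curve in the plane, so the last assertion follows from Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of (b)]
Let $f$ be flexible. Keeping $w=s_0$, turn from $h_0$ to $T(s_0)$ at unit rate, which takes time at most $2r$. Next follow $(T(w),1)$ up to the next window boundary. This takes a bounded time and keeps $|e|\le3r\le1$. From there follow the exponential field of Theorem \ref{thm:main}. The resulting curve is feasible. By \eqref{eq:small}, (A1) and (A2),
\[
|e(t)|+|h(t)-T(w(t))|+\int_t^\infty|\dot w-1|\,dt'\le Cr\exp(-\lambda t).
\]
The property follows with $\tau=\lim_{t\to\infty}(w(t)-s_0-t)$ and a larger $C$.

Conversely, suppose that the property holds and that $f(s_k+\cdot)-f(s_k)$ converges to an abnormal curve $f_*$. Apply the property to the poses $(f(s_k)+r\nu,f'(s_k))$, translate, and pass to a limit by the Arzel\`a--Ascoli theorem. We obtain a feasible curve that starts at $(f_*(0)+r\nu,f_*'(0))$ and satisfies the same estimate relative to $f_*$, with $s_0=0$ and some $|\tau|\le Cr$. Take $w=\tau+t$. Then $H\to0$, and \eqref{eq:H} gives $H(0)\le C^2r^2/(2\lambda)$. On the other hand, \eqref{eq:q} gives
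\[
H(0)=r+\int_0^\tau\big(q(\tau)-q(s)\big)\cdot T'(s)\,ds\ \ge\ r-\tfrac12C^2r^2 .
\]
These inequalities are incompatible for small $r$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $f(w)=(\cos w,\sin w)$, and let $\chi$ be admissible and $C^1$, with Lipschitz constant $L$. Start at $x(0)=(1+r)f(0)$ and $w(0)=0$. Write $h=(\cos\theta,\sin\theta)$, and let $E$ be the rotation by $90^\circ$. The center $y=x+Eh$ of the left turning circle satisfies $\dot y=(1-\dot\theta)h$, where $\dot\theta\le1$. Hence
\[
|y(t)-y(0)|\le t-\theta(t)+\theta(0).
\]
For fixed $t$, the right side is a nonnegative $C^1$ function of $r\in\R$ that vanishes at $r=0$. It is therefore $o(r)$. For $r>0$ we have $|y(0)|\ge r$. Also $y=e+E(h-T(w))$, so $|y|\le(1+L)|e|$. Thus $\liminf_{r\downarrow0}|e(t)|/r\ge1/(1+L)$ for every $t$, which rules out the exponential estimate.
\end{proof}

\end{document}
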